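\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\slp}{sl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}

\title{The Optimal Rate of Derivative-Free Bilevel Optimization in Every Dimension and the Value of Adaptive Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesaroni, Liuzzi and Lucidi analyze a derivative-free bilevel method that ends within distance $\delta$ of a point where the Lipschitz upper-level objective decreases at rate at most $\epsilon$. We determine how fast this guarantee can be reached and how much an adaptive lower-level tolerance saves. With $n\ge2$ upper-level variables, the optimal deterministic method needs $\epsilon^{1-n}\log^{(n+1)/2}(1/\delta)$ lower-level solves, up to powers of $\log(1/\epsilon)$ and $\log\log(1/\delta)$. If a solve costs a negative power of its tolerance, the best adaptive method is cheaper than the best fixed-accuracy method by the factor $\log^{(n+1)/2}(1/\delta)$, up to the same terms. Finally, the power of the logarithm must grow linearly with $n$ even for randomized methods with exact derivatives, and even for Goldstein's weaker notion of stationarity.
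\end{abstract}

\noindent\textbf{Key words.} Bilevel Optimization, Derivative-Free Methods, Oracle Complexity

\noindent\textbf{MSC codes.} 90C26, 90C56, 90C60

\section{Introduction}

This paper concerns the bound-constrained bilevel problem
\[
\min_{x\in X}\ \bar F(x):=F(x,y(x)),\qquad y(x)\in\arg\min_{z\in\mathcal Z}f(x,z),\qquad X=[0,1]^n,
\]
where $\bar F$ is $L$-Lipschitz and the reaction $y(x)$ is computed only up to a tolerance $\zeta$ chosen by the leader.

In \cite{DKRZ}, bilevel problems are solved by direct search with a fixed tolerance. In \cite{CLL}, Cesaroni, Liuzzi and Lucidi introduce the method DFN-LLA, which tightens $\zeta$ together with the stepsize. Their Theorem~2 shows that, when $\zeta$ has a positive floor, the iterates come to rest within distance $\delta$ of an $\epsilon$-stationary point. Their experiments indicate that the advantage of adaptive tolerances widens as more precision is requested. They bound neither the number of solves nor this advantage. We therefore ask: \emph{how many solves does the guarantee of DFN-LLA require, and how much can adaptive accuracy save?}

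For smooth objectives in fixed dimension, methods that trap a descent path between sampled walls are developed in \cite{BM,HZ}. In \cite{OPW}, most of the optimal exponents of the smooth problem are determined. The lower bounds there use nested hidden paths and extensions that preserve earlier answers.

For Lipschitz objectives, a hidden channel is used in \cite{KS1} to show that getting near an $\epsilon$-stationary point takes exponentially many calls in $n$. In \cite{Ko2,DY}, exponential deterministic lower bounds are proved for the weaker notion of Goldstein \cite{Go}, whose dimension-free randomized complexity is of order $\delta^{-1}\epsilon^{-3}$ \cite{Ko1}. These results leave open the dependence on $\delta$ in fixed dimension. The best lower bound for it that we know in the literature is of order $\log(1/\delta)$ \cite[Theorem~4]{KS2}, which is compatible with linear convergence.

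Our method combines trapping with a convex penalty built in the manner of Borwein and Preiss \cite{BP}. Its new ingredient is a moving anchor, which confines the sampling to a thin tube. Our lower bounds borrow the channel of \cite{KS1}, the binary rebuilding schedule of \cite{BS}, and Nash's idea \cite{Na} of lengthening a derivative by orthogonal perturbations at ever finer scales. After $J$ such perturbations of slope $\epsilon/\sqrt J$ the total slope is $\epsilon$, while each of them is gentle enough to hide a very thin channel.

Section~\ref{sec:method} presents and analyzes the method. Section~\ref{sec:det} proves the matching lower bound and compares fixed and adaptive accuracy. Section~\ref{sec:rand} treats randomized methods and weaker stationarity notions, and Section~\ref{sec:concl} lists what remains open.

\subsection{Contributions}

Throughout, $n\ge2$ is fixed, $0<\epsilon\le L/32$, $0<\delta\le1/6$, and
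\[
K=\lceil\log_2(\sqrt n/\delta)\rceil,\qquad H=\log(LK/\epsilon).
\]
Positive constants $c,C,C_0,C_1$, and those hidden in $O(\cdot)$, depend only on $n$. The lower bounds assume $K\ge C_0H^2$, which holds once $\log(1/\delta)\ge C\log^2(L/\epsilon)$.
\begin{itemize}
\item We reach the guarantee of DFN-LLA with $O((L/\epsilon)^{n-1}K^{(n+1)/2})$ inexact solves (Theorem~\ref{th:upper}).
\item We prove that this is optimal for deterministic methods in every dimension, up to a factor $O(H^{n+3})$, even when exact derivatives are available (Theorem~\ref{th:lower}).
\item We show that adaptive accuracy reduces the optimal lower-level work by the factor $K^{(n+1)/2}$, again up to $O(H^{n+3})$ (Theorem~\ref{th:work}).
\item We prove that randomized methods need $(L\sqrt K/\epsilon)^{\Omega(n)}$ calls, up to powers of $H$, even for Goldstein stationarity (Theorem~\ref{th:rand}). Hence no single power of $\log(1/\delta)$ suffices in all dimensions.
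\end{itemize}

\subsection{Assumptions}

We adopt the setting of \cite{CLL}.

\begin{ass}
The function $F$ is $L_F$-Lipschitz in $y$, and $\bar F$ is $L$-Lipschitz on $\R^n$. A call $(x,\zeta)$ returns a vector $\tilde y(x,\zeta)$ with $\|\tilde y(x,\zeta)-y(x)\|\le\zeta$, and the value $P(x,\zeta)=F(x,\tilde y(x,\zeta))$.
\end{ass}

Thus $|P(x,\zeta)-\bar F(x)|\le L_F\zeta$. A method knows $L,L_F,\delta,\epsilon$ and learns about the instance only through calls. Given $\alpha>0$, its \emph{work} is the sum of $\zeta^{-\alpha}$ over its calls. Constants in bounds on the work may also depend on $\alpha$.

\begin{remark}
Every $L$-Lipschitz $\phi$ occurs as $\bar F$: take $\mathcal Z=\R$, $F(x,y)=L_Fy$ and $f(x,z)=(z-\phi(x)/L_F)^2$. Our lower bounds use these instances. Theorems~\ref{th:lower} and~\ref{th:rand} hold for every \emph{local oracle}, that is, whenever two functions that agree near $x$ produce the same answer at $x$. This covers exact values and derivatives.
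\end{remark}

\subsection{Notations and definitions}

The norm is Euclidean, $B_r(x)$ is a closed ball, $o$ is the center of $X$, and $D(x)$ is the cone of feasible directions at $x$. We write $\partial\phi$ for the Clarke subdifferential and $\partial_\delta\phi(x)=\operatorname{conv}\bigcup_{z\in B_\delta(x)}\partial\phi(z)$. The \emph{slope} of $\phi$ is
\[
\slp\phi(x)=\limsup_{z\to x}\frac{\max\{0,\phi(x)-\phi(z)\}}{\|z-x\|},
\]
and $\slp_X\phi(x)$ is the same quantity with $z\in X$. We often use that $\slp\phi(x)\ge\slp\psi(x)$ if $\phi\le\psi$ with equality at $x$.

\begin{definition}
A point $\bar x\in X$ is \emph{$(\delta,\epsilon)$-stationary} of type (D), (C) or (G) if some $\tilde x\in B_\delta(\bar x)\cap X$ satisfies, respectively:
\begin{itemize}
\item[(D)] $\slp_X\bar F(\tilde x)\le\epsilon$;
\item[(C)] some $\xi\in\partial\bar F(\tilde x)$ has $\xi^\top d\ge-\epsilon$ for all unit $d\in D(\tilde x)$;
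\item[(G)] some $\xi\in\partial_\delta\bar F(\bar x)$ has $\xi^\top d\ge-\epsilon$ for all unit $d\in D(\tilde x)$.
\end{itemize}
\end{definition}

The letters stand for descent, Clarke and Goldstein. Under (D), $\tilde x$ locally minimizes $\bar F+\epsilon'\|\cdot-\tilde x\|$ on $X$ for every $\epsilon'>\epsilon$. Clarke's necessary condition \cite{Cl} and compactness of $\partial\bar F(\tilde x)$ then give (C), which clearly implies (G).

Theorem~2 of \cite{CLL} is stated for (C), called Goldstein stationarity there. Its proof produces a local minimizer on $X$ of $\bar F+\frac{\epsilon}{2\delta}\|\cdot-\bar x\|^2$ inside $B_\delta(\bar x)$. The guarantee that DFN-LLA actually delivers is therefore (D).

The \emph{level} $j(s)$ of an integer $s\ge1$ is the exponent of $2$ in $s$, and $j(0)=\infty$. We put $s^-=s-2^{j(s)}$, so that $j(s^-)>j(s)$. For $i\le j(s)$ we have $j(s-2^i)\ge i$, and the integers strictly between $s-2^i$ and $s$ consist of $2^{i-1-l}$ integers of level $l$ for each $l<i$.

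\section{An Anchored Trapping Method for Bilevel Programming}\label{sec:method}

\subsection{Description of the method}

The method keeps a compact convex set $\Omega\subseteq X$, a point $x\in\Omega$, and a convex penalty
\[
h(z)=\tfrac\epsilon2\|z-a\|+h_0(z),\qquad \psi=\bar F+h.
\]
The \emph{anchor} $a$ lies outside $\Omega$, and $h_0$ is a sum of small cones. Each outer iteration approximately minimizes $\psi$ on a grid of walls and then halves the bound on the diameter of $\Omega$. Moving the anchor towards $x$ raises $\psi-\psi(x)$ away from the line through $a$ and $x$, so only a tube around that line needs fine sampling.

\begin{algorithm}[ht]
\caption{Anchored trapping with adaptive accuracy}\label{alg}
\small
\begin{algorithmic}[1]
\State Set $A=8\sqrt n$, $\Omega=X$, $h_0=0$. Choose $x\in X$ and $a$ with $\|x-a\|=A\sqrt n$.
\For{$k=0,\dots,K-1$}
\State $r\gets2^{-k}\sqrt n$, \ $\mu\gets r/(6\sqrt n)$, \ $\tau_k\gets\frac\epsilon6\big(\frac1K+\frac1{(K-k)^2}\big)$.
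\State $E_i\gets4^i\tau_k\mu/2$ for $i\ge0$, \ $I\gets\min\{i:E_i\ge2Lr\}$.
\State Choose an orthonormal basis $\nu_1,\dots,\nu_n$ with $\nu_l^\top(x-a)=\|x-a\|/\sqrt n$ for all $l$.
\State $W\gets\{z\in\Omega:\nu_l^\top z\in\mu\mathbb Z\text{ for some }l\}$.
\For{$i=I,\dots,1$}
\State Move $a$ towards $x$ by $2^{-i}r$. Set $w_i=2(A+2)\sqrt{2^irE_i/\epsilon}$.
\State $W_i\gets$ the points of $W$ within distance $w_i$ of the line through $a$ and $x$.
\State $Z\gets$ a maximal $E_{i-1}/(8L)$-separated subset of $W_i$.
\State Evaluate $\tilde\psi=P(\cdot,\zeta)+h$ on $Z\cup\{x\}$ with $\zeta=E_{i-1}/(8L_F)$.
\State If $\min_Z\tilde\psi\le\tilde\psi(x)-E_{i-1}/4$, replace $x$ by a minimizer of $\tilde\psi$ on $Z$.
\EndFor
\State $\Omega\gets\Omega\cap Q$, where $Q$ is a grid cell containing $x$, dilated by $3$ about its center.
\State $h_0\gets h_0+\tau_k\|\cdot-x\|$. Move $a$ towards $x$ until $\|x-a\|=Ar/2$.
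\EndFor
\State \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

Since $\sum_k\tau_k<\epsilon/2$, the penalty $h$ is always $\epsilon$-Lipschitz and $\psi$ is $2L$-Lipschitz. Each outer iteration starts with $\operatorname{diam}\Omega\le r$ and $\|x-a\|=Ar$. During the inner loop, $x$ and $a$ stay within $r$ of their starting positions. We first show that $\Omega$ remains a trap.

\begin{prop}\label{pr:trap}
After every outer iteration, $\psi>\psi(x)$ on the boundary of $\Omega$ relative to $X$.
\end{prop}

\begin{pf}
Suppose $a$ moves by $\ell$ towards $x$. Let $z\in\Omega$ be at distance $w$ from the line through $a$ and $x$, and let $\vartheta$ be the angle between $z-a$ and $x-a$. Then $\|x-a\|$ drops by $\ell$ and, by convexity, $\|z-a\|$ drops by at most $\ell\cos\vartheta$. Hence $\psi(z)-\psi(x)$ grows by at least
\begin{equation}\label{eq:anchor}
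\frac{\epsilon\ell}2(1-\cos\vartheta)\ge\frac{\epsilon\ell}4\sin^2\vartheta\ge\frac{\epsilon\ell w^2}{4(A+2)^2r^2}.
\end{equation}
The evaluations have error at most $E_{i-1}/8$, so a replacement of $x$ never increases $\psi(x)$. Thus no operation decreases $\psi(z)-\psi(x)$. The initial boundary is empty, and it remains to treat the new boundary $\Omega\cap\partial Q\subseteq W$.

We claim that $\psi\ge\psi(x)-E_{i-1}$ on $W$ after inner step $i$. Before that step the inequality holds with $E_i$, by induction or, for $i=I$, by Lipschitz continuity. On $W\setminus W_i$ the gain \eqref{eq:anchor} is at least $E_i$. On $Z$, the final test ensures $\psi\ge\psi(x)-E_{i-1}/2$, and passing from $Z$ to $W_i$ loses at most $E_{i-1}/4$. This proves the claim.

At the end of the loop, $\psi\ge\psi(x)-\tau_k\mu/2$ on $W$. Points of $\partial Q$ are at distance at least $\mu$ from $x$, so the new cone makes the inequality strict there.
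\end{pf}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} returns a $(\delta,\epsilon)$-stationary point of type (D). It makes at most $C(L/\epsilon)^{n-1}K^{(n+1)/2}$ calls, all with $\zeta\ge c\epsilon\delta/L_F$. Its work is at most $C(L/\epsilon)^{n-1}(L_F/(\epsilon\delta))^\alpha$.
\end{theorem}

\begin{pf}
The final $\Omega$ has diameter at most $\delta$. By Proposition~\ref{pr:trap}, a minimizer $\tilde x$ of $\psi$ on $\Omega$ is a local minimizer on $X$. Therefore $\slp_X\bar F(\tilde x)\le\Lip h\le\epsilon$.

During the inner loop, the unit vector $d=(x-a)/\|x-a\|$ changes by at most $4/A$, so $\nu_l^\top d\ge1/(2\sqrt n)$. Hence $W_i$ is covered by $O(1)$ discs of dimension $n-1$ and radius $O(w_i)$, and
\[
|Z|\le C(1+Lw_i/E_i)^{n-1}\le C\big(1+L/\sqrt{2^i\epsilon\tau_k}\big)^{n-1}.
\]
Moreover $I\le C\log(L/\tau_k)\le CL/\sqrt{\epsilon\tau_k}$. With $l=K-k$, iteration $k$ thus makes at most
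\[
C(L/\sqrt{\epsilon\tau_k})^{n-1}\le C(L/\epsilon)^{n-1}\min\{\sqrt K,l\}^{n-1}
\]
calls. Each has $L_F\zeta\ge E_0/8\ge c\epsilon\delta\,2^l/l^2$. Summing over $l$ gives both bounds, because $\sum_l l^{n-1+2\alpha}2^{-\alpha l}<\infty$.
\end{pf}

\section{Lower Bound for Deterministic Methods}\label{sec:det}

\subsection{Raising the slope of a linear function}

The next proposition raises the squared slope of a linear function by $\kappa^2$ around almost $\kappa^{1-n}$ adaptively chosen points. Nothing that has already been revealed is changed.

\begin{prop}\label{pr:game}
Let $\Lambda$ be large enough in terms of $n$, let $\|g\|\le1/16$, and put
\[
\kappa=1/(4\Lambda),\qquad N=\lfloor c\Lambda^{n-1}/\log^2\Lambda\rfloor,\qquad M=\exp(C\log^2\Lambda).
\]
There is a rule that assigns to each sequence $q_1,\dots,q_s\in\R^n$, $0\le s\le N$, a $\frac12$-Lipschitz function $G_s$ such that:
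\begin{itemize}
\item[(i)] $G_s(0)\le0$, and $G_s(x)\ge g^\top x-M$ for all $x$;
\item[(ii)] $G_s=G_{s-1}$ on $B_1(q_i)$ for $i<s$;
\item[(iii)] $\slp G_s\ge\|g\|$ everywhere, and $\slp G_s\ge\sqrt{\|g\|^2+\kappa^2}$ on $B_1(q_i)$ for $i\le s$.
\end{itemize}
\end{prop}

\begin{pf}
Write $g=-\sigma e$ with $\sigma\ge0$ and $\|e\|=1$. Put $S=\sqrt{\sigma^2+\kappa^2}$, $b=(S/\kappa)e$ and $t(x)=(\kappa/S)e^\top x$, so that $t(b)=1$ and $|t(x)|\le\|x\|$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Let $V$ be the unit ball of $e^\perp$ with the uniform probability.

We take $G_s=g^\top x+\kappa u_s$, starting from $u_0=\|\pi x\|$. The function $u_s$ will attain its minimum $m_s$ on a line $T_s=a_s+\R e$, with $a_s\in e^\perp$. The slope of $G_s$ will be at least $S$ off that line. Initially $a_0=0$ and $m_0=0$.

\smallskip
\emph{Step 1: the lines.} Let $r_j=\Lambda^{3j+1}$ for $j\ge0$, $r_{-1}=0$ and $r_\infty=\infty$. At step $s$ write $r=r_{j(s)}$, $\Delta(x)=\dist(x,T_s)$ and $\Delta_i=\Delta(q_i)$. Put $m_s=m_{s-1}-6r$.

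If $a_s$ is uniform in $a_{s-1}+rV$, then $\Pr(\Delta_i\le\lambda r)\le\lambda^{n-1}$ for all $\lambda>0$. Hence $\mathbb E\min\{r/\Delta_i,\Lambda\}^{n-1}\le C\log\Lambda$. By a union bound and Markov's inequality, we can fix $a_s\in a_{s-1}+rV$ with
\begin{equation}\label{eq:line}
\Delta_i\ge1500\,r/\Lambda\quad(i\le s),\qquad\sum_{i\le s}(r/\Delta_i)^{n-1}\le CN\log\Lambda.
\end{equation}
Counting levels gives
\begin{equation}\label{eq:count}
\|a_{s-1}-a_{s-2^i}\|\le2r_{i-1},\qquad m_{s-2^i}-m_{s-1}\le12r_{i-1}\qquad(0\le i\le j(s)).
\end{equation}

An \emph{$s$-ray} is a map $\ell\mapsto p+\ell(\pm b+w+v)$, $\ell\ge0$, with $p\in T_s$ and $w,v\in V$. It \emph{hits} $q_i$, $i\le s$, at $\ell$ if its point of parameter $\ell$ is within $E=72(r+\ell)/\Lambda$ of $q_i$.

A hit implies $\Delta_i\le2\ell+E\le3\ell+\Delta_i/20$, so $\ell\ge\Delta_i/4$ and $E\le\ell/4$. With $t_i=\pm t(q_i-p)$, it also implies
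\begin{equation}\label{eq:hit}
|\ell-t_i|\le E\le\ell/4,\qquad\|t_i(w+v)-\pi(q_i-p)\|\le3E.
\end{equation}
Thus, once $p$, $w$ and the sign are fixed, $v$ lies within $4E/\ell\le C(1+r/\Delta_i)/\Lambda$ of a fixed point. A random $v$ therefore produces a hit of $q_i$ with probability at most $\eta_i=C\Lambda^{1-n}(1+(r/\Delta_i)^{n-1})$. By \eqref{eq:line}, $\sum_i\eta_i\le\eta:=CN\Lambda^{1-n}\log\Lambda$. We choose the constant in $N$ so that
\begin{equation}\label{eq:eta}
(3\log_2N+5)\eta<1.
\end{equation}

\emph{Step 2: the functions.} A \emph{drain} of duration $\ell\ge0$ is a Lipschitz path $\gamma:[0,\ell]\to\R^n$ with $\gamma'\in b+2V$ a.e.\ and $\gamma(\ell)\in T_s$. Its point $\gamma(\tau)$ has \emph{height} $m_s+3(\ell-\tau)$. A point $z$ of height $h$ is \emph{safe} if
\[
h+\Lambda\|x-z\|\ge u_{s-1}(x)\qquad\text{for all }x\in\textstyle\bigcup_{i<s}B_1(q_i).
\]
A drain is safe if all its points are. Define
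\begin{equation}\label{eq:us}
u_s(x)=\min\Big\{u_{s-1}(x),\ \inf_{\gamma\text{ safe}}\big(m_s+3\,\mathrm{duration}(\gamma)+\Lambda\|x-\gamma(0)\|\big)\Big\}.
\end{equation}
The infimum, when finite, is attained by the Arzel\`a--Ascoli theorem. The function $u_s$ is $\Lambda$-Lipschitz, $m_s\le u_s\le u_{s-1}$, and $|m_s|\le6N\Lambda^{3\log_2N+1}\le M$. This gives (i) and the Lipschitz bound, while safety gives (ii).

\smallskip
\emph{Step 3: existence of safe drains.} We prove by induction on $s$:
\begin{itemize}
\item[(P1)] $u_s\le m_s+3\Delta$ wherever $\Delta\le r/\Lambda$.
\item[(P2)] For each $p\in T_s$, the following holds with probability at least $1-3\eta$ over $v$: for all $0<\ell\le\Lambda r$, we have $u_s\le m_s+24\ell$ on $B_{30\ell/\Lambda}(p+\ell(b+v))$.
\item[(P3)] If $s\ge1$, a safe drain of duration $2r$ starts from every point of $T_{s-1}$.
\end{itemize}
For $s=0$, (P1) and (P2) hold with $r=\infty$. Let $s\ge1$. Since $u_{s-1}$ is $\Lambda$-Lipschitz, a point $z$ of height $h$ is safe if, for some $\varrho\ge0$,
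\begin{equation}\label{eq:test}
u_{s-1}\le h+\Lambda\varrho\ \text{ on }B_\varrho(z),\qquad\|z-q_i\|>\varrho+1\quad(i<s).
\end{equation}
Property (P1) at step $s^-$ and \eqref{eq:count} give $u_{s-1}\le m_s+18r+3\Delta$ wherever $\Delta\le9\Lambda r$. Take $\varrho=20(r+\Delta(z))/\Lambda$ in \eqref{eq:test} and recall that $r\ge\Lambda$. It follows that a point $z$ of a drain is safe if
\begin{equation}\label{eq:crude}
\Delta(z)\le8\Lambda r,\qquad\|z-q_i\|>21(r+\Delta(z))/\Lambda\quad(i<s).
\end{equation}
In particular, $z$ is safe in the following situation:
\begin{itemize}
\item[($*$)] for some $\ell\le4\Lambda r$, we have $\Delta(z)\le2\ell$, and $z$ is within $30\ell/\Lambda$ of the point of parameter $\ell$ of an $s$-ray that hits no $q_i$ at $\ell$.
\end{itemize}

For (P1), use the straight drain from $x$ of duration $\Delta(x)$. Its points satisfy \eqref{eq:crude} by \eqref{eq:line}.

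For (P2), discard $v$ if the ray $p+\ell(b+v)$ hits some $q_i$. Also discard $v$ if, for some $\omega\in\{2^k:k\in\mathbb Z\}$, the ray $p+2\omega b+\ell(-b+v)$ hits some $q_i$ at a parameter $\ell\le\omega$. In the latter case \eqref{eq:hit} gives $t(q_i-p)\in[3\omega/4,2\omega]$, which leaves at most two values of $\omega$ for each $i$. The discarded set thus has probability at most $3\eta$.

Now take a remaining $v$, a number $0<\ell\le\Lambda r$, a point $x\in B_{30\ell/\Lambda}(p+\ell(b+v))$, and the power of two $\omega\in[2\ell,4\ell)$. The polygonal path
\[
x\ \longrightarrow\ p+\omega(b+v)\ \longrightarrow\ p+2\omega b,
\]
parametrized by $t$, is a drain of duration at most $8\ell$. All its points satisfy ($*$), which proves (P2).

For (P3), let $p\in T_{s-1}$ and $p'=p+2rb+a_s-a_{s-1}$. Consider the drain $p\to p+r(b+v)\to p'$, which has duration $2r$. Its second segment lies on the $s$-ray $p'+\ell(-b+w+v)$ with $w=(a_{s-1}-a_s)/r$. We require that:
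\begin{itemize}
\item this $s$-ray hits no $q_i$;
\item if $s>1$, the $(s-1)$-ray $p+\ell(b+v)$ hits no $q_i$ with $i<s$;
\item for each $0\le i\le j(s)$, the bound in (P2) holds at step $s-2^i$ for the point $p+a_{s-2^i}-a_{s-1}$.
\end{itemize}
By \eqref{eq:eta}, some $v$ meets all the requirements. The second segment is then safe by ($*$).

On the first segment, the point $z=p+\ell(b+v)$, $0<\ell\le r$, has height $m_{s-1}-3\ell$. Choose $i\le j(s)$ with $\Lambda r_{i-1}<\ell\le\Lambda r_i$. The third requirement and \eqref{eq:count} give
\[
u_{s-1}\le u_{s-2^i}\le m_{s-1}+25\ell\qquad\text{on }B_{28\ell/\Lambda}(z).
\]
With the second requirement, this verifies \eqref{eq:test} for $\varrho=28\ell/\Lambda$. The point $p$ is safe by continuity, and (P3) follows.

\smallskip
\emph{Step 4: the slope.} By (P1), $u_s$ is constant on $T_s$, so $\slp G_s\ge\sigma$ there. We show by induction that $\slp G_s(x)\ge S$ for $x\notin T_s$. This is clear for $s=0$.

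If no drain attains the minimum in \eqref{eq:us}, then $u_s(x)=u_{s-1}(x)$, and $x\notin T_{s-1}$ by (P3). The bound is then inherited from $G_{s-1}$. Otherwise let $\gamma$ attain it. If $x\ne\gamma(0)$, moving towards $\gamma(0)$ shows that the slope is at least $\kappa\Lambda-\sigma\ge3/16\ge S$. If $x=\gamma(0)$, the duration is positive and the tails of $\gamma$ are safe. Moving along $\gamma$ then gives
\[
\slp G_s(x)\ge\frac{\sigma S/\kappa+3\kappa}{\sqrt{S^2/\kappa^2+4}}\ge\frac{S^2+2\kappa^2}{\sqrt{S^2+4\kappa^2}}\ge S.
\]
By \eqref{eq:line}, the balls $B_1(q_i)$, $i\le s$, miss $T_s$. This proves (iii).
\end{pf}

\subsection{Accumulating slope across scales}

We now apply Proposition~\ref{pr:game} at about $K/H^2$ separate scales. To prevent the gain of slope at one scale, a method must spend $N$ calls at that distance scale from its own output.

\begin{theorem}\label{th:lower}
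Let $K\ge C_0H^2$. Every deterministic method that always returns a $(\delta,\epsilon)$-stationary point of type (D) needs, in the worst case, at least
\[
c\,(L/\epsilon)^{n-1}K^{(n+1)/2}/H^{n+3}
\]
calls to any local oracle.
\end{theorem}

\begin{pf}
Rescale so that $L=1$. Put
\[
J=\lfloor K/(C_1H^2)\rfloor,\qquad\kappa=\epsilon\sqrt{8/J},\qquad\Lambda=1/(4\kappa),\qquad\beta=\kappa^2,
\]
so that $2\beta J\le\epsilon/2$. Take $N$ and $M$ from Proposition~\ref{pr:game}, and define
\[
\rho_J=2\delta,\qquad\lambda_k=8M\rho_k/\beta^2,\qquad\rho_{k-1}=8\lambda_k\qquad(k=J,\dots,1).
\]
Since $\log\Lambda\le H$, we have $\log(\rho_{k-1}/\rho_k)\le CH^2$. Choosing first $C_1$ and then $C_0$ large ensures that $\rho_0\le2\delta\,2^{K/2}\le1/100$ and that $\Lambda$ is as large as required.

\smallskip
\emph{Construction.} Given a finite sequence $q_1,q_2,\dots$, we define $1$-Lipschitz functions $\phi_0,\dots,\phi_J$, starting from $\phi_0=\|x-o\|/4$. At stage $k$, let
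\[
\mu(x)=\min_z\{\phi_{k-1}(z)+\|z-x\|^2/(2\lambda_k)\}.
\]
This function is $1$-Lipschitz, and $0\le\phi_{k-1}-\mu\le\lambda_k/2$. Fix a lattice $\Gamma_k$ of covering radius at most $M\rho_k$. For $a\in\Gamma_k$, let $z_a$ be the lexicographically first minimizer defining $\mu(a)$, and let $g_a=(a-z_a)/\lambda_k$. Minimality gives
\begin{equation}\label{eq:prox}
\slp\phi_{k-1}(z_a)\le\|g_a\|\le\Lip\phi_{k-1},\qquad\mu(x)\le\mu(a)+g_a^\top(x-a)+\frac{\|x-a\|^2}{2\lambda_k}.
\end{equation}

The points \emph{assigned} to $a$ are the first $N$ terms of the sequence that lie in $B_{\lambda_k}(a)$, or all of them if there are fewer. If $\|g_a\|>1/16$, put $G^a(x)=g_a^\top(x-a)$. Otherwise put $G^a(x)=\rho_kG_s((x-a)/\rho_k)$, where $G_s$ is the function of Proposition~\ref{pr:game} for $g_a$ and the correspondingly rescaled assigned points. Define
\[
\phi_k(x)=\min_{a\in\Gamma_k}\{\mu(a)+G^a(x)+\|x-a\|^2/\lambda_k\}.
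\]
By (i) and \eqref{eq:prox}, the term of $a$ is at least $\mu(x)+\|x-a\|^2/(2\lambda_k)-M\rho_k$. The term of a nearest lattice point is at most $\mu(x)+3M\rho_k$. Hence every $a$ attaining the minimum at $x$ satisfies
\begin{equation}\label{eq:active}
\|x-a\|\le\beta\lambda_k,\qquad\slp\phi_k(x)\ge\slp G^a(x)-2\beta.
\end{equation}
These estimates also give $|\phi_k-\phi_{k-1}|\le\lambda_k$ and $\Lip\phi_k\le\max\{\frac12,\Lip\phi_{k-1}\}+2\beta$. Thus every $\phi_k$ is $1$-Lipschitz and $|\phi_J-\phi_0|\le1/100$. The instance is
\[
\bar F=\min\{\phi_J,\ \|\cdot-o\|/8+1/32\}.
\]

\emph{Consistency.} We claim that the restriction of $\phi_k$ to $B_{\rho_k}(q_i)$ depends only on $q_1,\dots,q_i$. By \eqref{eq:active}, only lattice points $a\in B_{\lambda_k}(q_i)$ matter on that ball. For them, $\mu(a)$ and $g_a$ are determined by $\phi_{k-1}$ on $B_{\lambda_k}(a)\subseteq B_{\rho_{k-1}}(q_i)$, to which induction on $k$ applies. If $q_i$ is assigned to $a$, later points leave $G^a$ unchanged on $B_{\rho_k}(q_i)$, by (ii). If it is not, no later point is assigned to $a$. The claim follows.

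Suppose that a method always makes at most $JN/2$ calls. Answer its $i$-th call $q_i$ with the instance built from $q_1,\dots,q_i$, and append its output $\bar x$ to the sequence. By the claim, all the answers are correct for the final instance.

\smallskip
\emph{The output is not stationary.} Suppose that $\tilde x\in B_\delta(\bar x)\cap X$ has $\slp_X\bar F(\tilde x)\le\epsilon$. The second term of $\bar F$ does not attain the minimum at $o$, and has slope $1/8$ towards $o$ elsewhere. So it does not attain the minimum at $\tilde x$. Since it does on the boundary of $X$, the point $\tilde x$ is interior and $\slp\phi_J(\tilde x)\le\epsilon$.

Put $x_J=\tilde x$. For $k=J,\dots,1$, let $a_k$ attain the minimum in $\phi_k(x_k)$ and put $x_{k-1}=z_{a_k}$. Then $\|x_{k-1}-x_k\|\le2\lambda_k=\rho_{k-1}/4$. It follows that $\|x_k-\bar x\|\le\rho_k/2$ and $\bar x\in B_{\lambda_k}(a_k)$. With $\sigma_k=\slp\phi_k(x_k)$, relations \eqref{eq:prox}, \eqref{eq:active} and (iii) give
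\[
\sigma_k\ge\|g_{a_k}\|-2\beta\ge\sigma_{k-1}-2\beta.
\]
In particular, $\|g_{a_k}\|\le\epsilon+2\beta J\le1/16$ for every $k$.

Call stage $k$ \emph{good} if $x_k$ is within $\rho_k$ of a point assigned to $a_k$. In that case (iii) gives $\sigma_k\ge(\sigma_{k-1}^2+\kappa^2)^{1/2}-2\beta$. If the stage is not good, $\bar x$ was not assigned to $a_k$. Hence $N$ calls were assigned to it, and each of them satisfies
\[
\rho_k/2<\|q_i-\bar x\|\le2\lambda_k<\rho_{k-1}/2.
\]
These annuli are disjoint, so at least $J/2$ stages are good. The map $\sigma\mapsto\sqrt{\sigma^2+\kappa^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Therefore
\[
\sigma_J\ge\kappa\sqrt{J/2}-2\beta J\ge3\epsilon/2,
\]
a contradiction. Finally, $JN/2\ge c\,\epsilon^{1-n}J^{(n+1)/2}/H^2$, which gives the stated bound.
\end{pf}

For fixed $\epsilon$, Theorems~\ref{th:upper} and~\ref{th:lower} show that the smallest radius guaranteed by $T$ calls is $\delta=\exp(-T^{2/(n+1)+o(1)})$.

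\subsection{Fixed versus adaptive accuracy}

The next proposition shows that the bound on the work in Theorem~\ref{th:upper} is optimal.

\begin{prop}\label{pr:fine}
Every deterministic method that always returns a $(\delta,\epsilon)$-stationary point of type (D) makes, on some instance, at least $c(L/\epsilon)^{n-1}$ calls with $\zeta<6\epsilon\delta/L_F$.
\end{prop}

\begin{pf}
Run the method with $y\equiv\tilde y\equiv0$. Let $\bar x$ be its output and $Q$ the set of points called with $\zeta<6\epsilon\delta/L_F$. Consider pairs $(z,d)$ with $z\in B_\delta(\bar x)\cap X$, $\|d\|=1$ and $z+3\delta d\in X$. Call such a pair \emph{free} if $L\|q-z-\ell d\|\ge2\epsilon\ell$ for all $q\in Q$ and $0\le\ell\le3\delta$.

For each $z$, a whole orthant of directions is available, and each $q$ excludes at most a cap of angular radius $\arcsin(2\epsilon/L)$. Suppose $|Q|<c(L/\epsilon)^{n-1}$. Then every $z$ belongs to a free pair. Put
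\[
\phi(x)=\min\Big\{0,\ \min_{(z,d)\text{ free},\ 0\le\ell\le3\delta}\big(L\|x-z-\ell d\|-2\epsilon\ell\big)\Big\}.
\]
Since $\phi=0$ on $Q$ and $|\phi|\le6\epsilon\delta$, the same answers are admissible for $\bar F=\phi$.

At $x\in B_\delta(\bar x)\cap X$, the value $\phi(x)$ is attained by some triple $(z,d,\ell)$. If $x\ne z+\ell d$, then $\slp_X\phi(x)\ge L$. Otherwise $\ell\le2\delta$, and moving along $d$ gives $\slp_X\phi(x)\ge2\epsilon$. So the method fails on $\phi$.
\end{pf}

Let $\mathcal W_{\rm ad}$ be the optimal worst-case work of deterministic methods for (D). Let $\mathcal W_{\rm fix}$ be the same quantity for methods that use a single tolerance chosen in advance.

\begin{theorem}\label{th:work}
For every $\alpha>0$, $\mathcal W_{\rm ad}$ is of exact order $(L/\epsilon)^{n-1}(L_F/(\epsilon\delta))^\alpha$. If $K\ge C_0H^2$, then
\[
c\,K^{(n+1)/2}/H^{n+3}\ \le\ \mathcal W_{\rm fix}/\mathcal W_{\rm ad}\ \le\ C\,K^{(n+1)/2}.
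\]
\end{theorem}

\begin{pf}
The first statement follows from Theorem~\ref{th:upper} and Proposition~\ref{pr:fine}. By the same proposition, a fixed tolerance must be below $6\epsilon\delta/L_F$. Theorem~\ref{th:lower} bounds from below the number of calls made at that tolerance, which gives the left inequality. Algorithm~\ref{alg} remains correct when every call uses its smallest tolerance, which gives the right one.
\end{pf}

The advantage of adaptive accuracy thus grows without bound with the precision, in line with the experiments of \cite{CLL}. Its exponent does not depend on $\alpha$.

\section{Handling of Randomized Methods and Weaker Notions}\label{sec:rand}

The instances of Section~\ref{sec:det} depend on the method, and their ridges may be stationary in the sense (C). Here we use a random construction that also hides saddles and maxima.

\begin{definition}
A Lipschitz function $u$ is \emph{steep} at $x$ if some unit vector $d$ satisfies $d^\top\nabla u\ge1/10$ a.e.\ on $B_1(x)$. Consider a deterministic procedure that adaptively picks $N$ points and sees $u$ on the unit ball around each. A random $u$ is \emph{$N$-hard} if every such procedure picks a non-steep point with probability at most $1/(10n)$.
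\end{definition}

\subsection{Hiding the stationary points}

We first hide the minimizer of a cone at the end of a chain of random channels.

\begin{lemma}\label{le:sink}
Let $2\le m\le n$, let $\theta>0$ be small enough, and let $N\le c\,\theta^{1-m}/\log(1/\theta)$ and $M=\exp(C\log^2\theta)$. There is an $N$-hard, $6\theta^{-2}$-Lipschitz function $u:\R^m\to\R$ with $\|x\|-M\le u(x)\le\|x\|$ everywhere and $u(x)=\|x\|$ for $\|x\|\ge M$.
\end{lemma}

\begin{pf}
Let $\mathcal C_t$ be the cone of vectors at angle at most $t$ from the first coordinate vector. Draw $e_1,\dots,e_{N+1}$ independently and uniformly among the unit vectors of $\mathcal C_{1/20}$. Put $\rho=\theta^{-4}$, $R_j=\theta^{-2j-6}$, $z_0=0$ and $u_0=v_0=\|\cdot\|$. At step $s$, write $R=R_{j(s)}$ and $w(x)=\rho+\|x-z_{s-1}\|$, and define
\[
z_s=z_{s-1}+Re_s,\qquad v_s(x)=\|x-z_s\|-\sum_{i\le s}(R_{j(i)}+\rho),\qquad\varphi_s(x)=\frac{\dist(x,[z_{s-1},z_s])}{\theta w(x)},
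\]
\[
\chi_s=\min\{1,\max\{0,2-\varphi_s\}\},\qquad u_s=(1-\chi_s)u_{s-1}+\chi_sv_s,\qquad S_s=\{\varphi_s\le3\}.
\]
We take $u=u_{N+1}$. If $x\in S_s$ and $\|x-z_{s-1}\|>\rho$, then $x-z_{s-1}$ makes an angle $O(\theta)$ with $e_s$. It follows from the definitions that
\begin{equation}\label{eq:geom}
B_{\theta R/2}(z_s)\subseteq\{\varphi_s\le1\}\subseteq S_s\subseteq B_{2R}(z_{s-1}),\qquad S_s\subseteq B_\rho(z_{s-1})\cup(z_{s-1}+\mathcal C_{1/10}).
\end{equation}
The function $\min\{\varphi_s,3\}$ is $2\theta^3$-Lipschitz. The steps strictly between $s^-$ and $s$ have total length at most $2\theta^2R$. Since $v_s\le v_{s-1}$, we have $v_s\le u_s\le u_{s-1}$. This and \eqref{eq:geom} give the statements involving $M$. We prove by induction:
\begin{itemize}
\item[(a)] a.e.\ on $z_s+\mathcal C_{1/10}$, the gradient $\nabla u_s$ lies in $\mathcal C_{1/5}$, has first component at least $1/2$, and has norm at most $4/\theta$;
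\item[(b)] $u_s$ is steep outside $B_2(z_s)$.
\end{itemize}
Both hold for $s=0$. Let $s\ge1$, and note that $u_{s-1}=v_{s-1}$ on $B_\rho(z_{s-1})$. By \eqref{eq:geom} and (a), the following hold on $S_s$: the angle between $\nabla u_{s-1}$ and $\nabla v_{s-1}$ is at most $3/10$, and
\[
1/2\le\|\nabla u_{s-1}\|\le4/\theta,\qquad w/2\le v_{s-1}-v_s\le u_{s-1}-v_s\le5w/\theta.
\]
Let $\nu$ be the gradient of the distance to $[z_{s-1},z_s]$. On the \emph{wall} $\{1<\varphi_s<2\}$,
\begin{equation}\label{eq:wall}
\nabla u_s=(1-\chi_s)\nabla u_{s-1}+\chi_s\nabla v_s+\omega\,(\nu+O(\theta)),\qquad\omega=\frac{u_{s-1}-v_s}{\theta w}\in\Big[\frac1{2\theta},\frac5{\theta^2}\Big].
\end{equation}
Elsewhere $u_s$ equals $u_{s-1}$ or $v_s$. This proves the Lipschitz bound.

On $z_s+\mathcal C_{1/10}\subseteq z_{s-1}+\mathcal C_{1/10}$ we have $\nu=\nabla v_s\in\mathcal C_{1/10}$, so \eqref{eq:wall} gives the first two parts of (a). Wall points in this cone are at distance between $R$ and $2R$ from $z_{s-1}$. They therefore miss every $S_i$ with $s^-<i<s$, and lie in the ball where $u_{s^-}=v_{s^-}$. At these points $u_{s-1}=v_{s^-}\le v_s+3R$, so $\|\nabla u_{s-1}\|=1$ and $\omega\le3/\theta$. This completes (a).

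For (b), fix $x\notin B_2(z_s)$. If $\varphi_s(x)<1-\theta$, then $u_s=v_s$ on $B_1(x)$, and $v_s$ is steep at $x$. If $\varphi_s(x)>2+\theta$, then $u_s=u_{s-1}$ on $B_1(x)$ and $x\notin B_2(z_{s-1})$, so induction applies.

In the remaining cases $B_1(x)\subseteq S_s$, and the vectors $\nu$, $\nabla v_s$, $\nabla v_{s-1}$ vary by $O(\theta^3)$ on this ball. Also $\nu^\top\nabla v_s\ge0$ and $\nu^\top\nabla v_{s-1}\ge0$, because $z_s$ and $z_{s-1}$ belong to the segment.
\begin{itemize}
\item If $\varphi_s(x)\le1+\theta$, take $d=\nu(x)/2+\nabla v_s(x)$. Off the wall, $d^\top\nabla u_s\ge1/2$. On the wall $1-\chi_s\le2\theta$, so the first two terms of \eqref{eq:wall} are $O(1)$. The third contributes at least $1/(5\theta)$ along $d$.
\item If $\varphi_s(x)>1+\theta$, take $d=\nu(x)/2+\nabla v_{s-1}(x)$. The angle bound gives $d^\top\nabla u_{s-1}\ge1/5$ on $B_1(x)$. On the wall, the first term of \eqref{eq:wall} is thus nonnegative along $d$, and the third dominates the second.
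\end{itemize}
Since $\|d\|\le3/2$, (b) follows.

It remains to prove hardness. Answer the $s$-th pick $x_s$ with $u_s$, so that $x_s$ depends only on $e_1,\dots,e_{s-1}$. Suppose $x_s\notin\bigcup_{l>s}S_l$ for every $s\le N$. Then these answers agree with $u$, and every pick is steep by (b) and \eqref{eq:geom}.

For $l>s$, the event $x_s\in S_l$ confines either $e_{l-1}$ or $e_l$, given the earlier directions, to a cap of radius $O(\theta)$. It therefore has probability $O(\theta^{m-1})$. If $l^->s$, then $S_l\subseteq B_{3R_{j(l)}}(z_{l^-})\subseteq S_{l^-}$. So only the indices with $l^-\le s<l$ matter, and there is at most one of each level. The total probability is $O(N\theta^{m-1}\log(1/\theta))\le1/(10n)$.
\end{pf}

\begin{lemma}\label{le:per}
With the same parameters, there is an $N$-hard, $C\theta^{-2}$-Lipschitz function $U:\R^{2m-1}\to\R$ with $|U|\le CM$.
\end{lemma}

\begin{pf}
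Let $A=(4\sqrt m+1)M$ and $\hat u=\max\{u+A,\,2\|\cdot\|_1\}$. On $B_{2M}(0)$ we have $\hat u=u+A$. Outside $B_M(0)$, both terms have gradient $O(1)$ and radial derivative at least $1$. Hence $\hat u$ is steep wherever $u$ is. The difference $\Delta=\hat u-2\|\cdot\|_1$ takes values in $[0,A]$ and vanishes outside $B_A(0)$.

Start from the function $2\sum_i\dist(x_i,20A\mathbb Z)$. Around each $p\in10A\mathbb Z^{2m-1}$ it equals a constant plus $2\sum_i\pm|x_i-p_i|$, and some $m$ of the signs have a common value $\varsigma$. Split $x-p=(x',x'')$, where $x'$ collects these $m$ coordinates. Obtain $U$ by adding, for each $p$, the term
\[
\varsigma\,\Delta(x')\min\{1,\max\{0,2-\|x''\|_\infty/A\}\}.
\]
Given $x$, only the term of a nearest $p$ can be nonzero on $B_1(x)$. If $|x''_i|>1$ for some $i$, the corresponding partial derivative of $U$ has constant sign and modulus at least $1$ on $B_1(x)$. Otherwise, $U$ is $\varsigma\hat u(x')$ plus a function of $x''$ on that ball. So $U$ is steep at $x$ whenever $u$ is steep at $x'$. Finally, $u$ on $B_1(x')$ determines $U$ on $B_1(x)$, and hardness carries over.
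\end{pf}

\subsection{Lower bound for Goldstein stationarity}

We now add independent copies of $U$ at decreasing scales. Each copy is arranged to be nearly constant along the current gradient.

\begin{theorem}\label{th:rand}
Let $n\ge7$, $m=\lfloor(n+1)/4\rfloor$ and $K\ge C_0H^2$. Suppose a randomized method returns, on every instance, a $(\delta,\epsilon)$-stationary point of type (G) with probability at least $1/2$. Then it needs, in the worst case, at least
\[
c\,\big(L\sqrt K/\epsilon\big)^{(m-1)/2}/H^{(m+1)/2}
\]
calls to any local oracle. The same holds for types (C) and (D).
\end{theorem}

\begin{pf}
Rescale so that $L=1$. Put
\[
J=\lfloor K/(C_1H^2)\rfloor,\qquad\kappa=300n^2\epsilon/\sqrt J,\qquad\beta=\kappa/(100n^2J),\qquad\theta=C\sqrt\kappa,
\]
and $N=\lfloor c\,\theta^{1-m}/\log(1/\theta)\rfloor$. Take $u$ from Lemma~\ref{le:sink} in dimension $n$, and $U_1,\dots,U_{nJ}$ from Lemma~\ref{le:per}, all independent and $N$-hard. The constant in $\theta$ is chosen so that $\kappa u$ and all $\kappa U_k$ are $\frac18$-Lipschitz. Let
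\[
Q=CM/(\kappa^2\beta),\qquad\rho_k=Q^{-2k}/(100M),\qquad h_k=Q\rho_k.
\]
We have $\log Q\le CH^2$. Choosing first $C_1$ and then $C_0$ large ensures that $\rho_{nJ}>2\delta$, that $\kappa\le\epsilon$, and that $\theta$ is as small as required.

\smallskip
\emph{Construction.} Start from
\[
\phi_0(x)=\max\{\kappa\rho_0\,u((x-o)/\rho_0),\ \|x-o\|/4-1/16\}.
\]
At stage $k$, let $\tilde\phi$ be the mollification of $\phi_{k-1}$ at radius $\rho_{k-1}/8$, and let $g_k=\nabla\tilde\phi$. Let $i_k\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. Since $2(2m-1)\le n-1$, there are two disjoint sets of $2m-1$ coordinates that omit $i_k$. Let $E_j$ select the first set for even $j$ and the second for odd $j$.

Let $\chi$ be the trapezoidal function equal to $1$ on $[\kappa/20,2\epsilon]$ and to $0$ outside $[\kappa/40,3\epsilon]$. Define
\[
\omega_j=\max\{0,1-|\tilde\phi/h_k-j|\},\qquad Y_j=\frac1{\rho_k}E_j\Big(x-(\tilde\phi-jh_k)\frac{g_k}{\|g_k\|^2}\Big),
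\]
\[
\phi_k=\tilde\phi+\kappa\rho_k\,\chi(\|g_k\|)\sum_{j\in\mathbb Z}\omega_j\,U_k(Y_j),\qquad\bar F=\phi_{nJ},
\]
where the added term is zero wherever $\chi(\|g_k\|)=0$.

Assume inductively that $\Lip\phi_{k-1}\le1$, so that $\Lip g_k\le C/\rho_{k-1}$. Fix $x$ and put $B=B_{\rho_k/2}(x)$. The $j$-th term vanishes on $B$ unless $\|g_k(x)\|\ge\kappa/50$ and $|\tilde\phi(x)-jh_k|<2h_k$. At most four indices satisfy these conditions, and we call them \emph{relevant}.

Let $\Pi$ be the orthogonal projector onto $g_k(x)^\perp$. For relevant $j$, the Jacobian of $\rho_kY_j$ on $B$ is $E_j\Pi+O(1/(\kappa^2Q))$. In particular $Y_j(B)\subseteq B_{3/4}(Y_j(x))$. The factor $\chi(\|g_k\|)\omega_j$ has Lipschitz constant $O(1/(\kappa Q\rho_k))$. Freezing these quantities at $x$ therefore changes the gradient by $O(M/(\kappa^2Q))\le\beta$. By the chain rule \cite[Theorem~2.3.10]{Cl}, a.e.\ on $B$,
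\begin{equation}\label{eq:nash}
\nabla\phi_k\in g_k(x)+\kappa\,\chi(\|g_k(x)\|)\,\Pi\sum_{j\text{ relevant}}\omega_j(x)E_j^\top\,\partial_{3/4}U_k(Y_j(x))+B_\beta(0).
\end{equation}
Hence $\Lip\phi_k\le\max\{\Lip\phi_{k-1},3\epsilon+\frac18\}+\beta$. As $\Lip\phi_0\le1/4$, all these constants stay below $1$.

The set in \eqref{eq:nash} is compact and convex. It thus contains $g_{k+1}(x)$ if $k<nJ$, and all of $\partial_\delta\bar F(x)$ if $k=nJ$. Fix $\xi\in\partial_\delta\bar F(x)$, write $g_k$ for $g_k(x)$, and put $g_{nJ+1}=\xi$. Then
\begin{equation}\label{eq:orth}
\|g_{k+1}-g_k-w_k\|\le\beta,\qquad\|g_{k+1}\|\ge\sqrt{\|g_k\|^2+\|w_k\|^2}-\beta,
\end{equation}
for some $w_k\perp g_k$ belonging to the middle term of \eqref{eq:nash}.

\smallskip
\emph{Stationary points.} Suppose that $x$ is of type (G), with witness $\xi$. If $\|x-o\|\ge2/5$, then $g_1$ is within $O(\rho_0)$ of $(x-o)/(4\|x-o\|)$, and all $w_k$ vanish. The feasible unit direction $d$ from $\tilde x$ to $o$ then has $\xi^\top d<-1/8$, which is impossible. Hence $B_\delta(x)$ is interior to $X$ and $\|\xi\|\le\epsilon$.

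Divide the stages into $J$ rounds of $n$ consecutive stages. Call a round \emph{good} if, at each of its stages, $U_k$ is steep at all the relevant $Y_j(x)$. We claim that $u$ is not steep at $(x-o)/\rho_0$, or fewer than $J/2$ rounds are good.

Suppose otherwise. Then $\|g_1\|\ge\kappa/10$. For $\|x-o\|\le1/6$ this follows from the steepness of $u$. Elsewhere it holds because $\phi_0$ is radial near $x$, with radial derivative at least $\kappa$. By \eqref{eq:orth}, all $\|g_k\|$ lie in $[\kappa/20,2\epsilon]$, so $\chi=1$ at every stage.

In a good round, each element of the sum in \eqref{eq:nash} has norm at least $1/20$. Indeed, one weight is at least $1/2$, and the at most two nonzero terms have disjoint supports. The $i_k$-th coordinate of that element is zero, so its projection satisfies
\[
\|w_k\|\ge\frac\kappa{20}\,\frac{|(g_k)_{i_k}|}{\|g_k\|}.
\]
Let $g$ be the value of $g_k$ at the start of the round, and let $i$ index a coordinate of $g$ of largest modulus. If $\|w_k\|\le\kappa/(100n^2)$ throughout the round, then $\|g_k-g\|\le2\|g\|/(5n)$ throughout. The stage with $i_k=i$ would then have $\|w_k\|\ge\kappa/(40\sqrt n)$, which is impossible. So each good round contains a stage with $\|w_k\|>\kappa/(100n^2)$. By \eqref{eq:orth},
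\[
\|\xi\|\ge\sqrt{J/2}\,\kappa/(100n^2)-nJ\beta>\epsilon.
\]
This contradiction proves the claim.

\smallskip
\emph{Probability of success.} The restriction of $\phi_k$ to $B_{\rho_k/2}(x)$ is determined by $\phi_{k-1}$ on $B_{\rho_{k-1}/2}(x)$ and by $U_k$ on the unit balls around the relevant $Y_j(x)$. Suppose a method makes at most $N/4-1$ calls, and count its output as one more call. Fix its random seed and all the random functions except one. The method then becomes a procedure with at most $N$ picks for the remaining function.

At the output, $u$ therefore fails to be steep with probability at most $1/(10n)$, and each round fails to be good with probability at most $1/10$. By the claim and Markov's inequality, the method succeeds with probability at most $1/(10n)+1/5<1/2$. By averaging, the same bound holds on some fixed instance. Finally, $N\ge c(\sqrt J/\epsilon)^{(m-1)/2}/H$, which gives the result.
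\end{pf}

\section{Conclusions}\label{sec:concl}

In every dimension $n\ge2$, the guarantee delivered by DFN-LLA has deterministic complexity $(L/\epsilon)^{n-1}K^{(n+1)/2}$, up to powers of $H$. Adaptive tolerances remove the entire factor $K^{(n+1)/2}$ from the lower-level work. These are worst-case statements with dimension-dependent constants, and we have not tested Algorithm~\ref{alg} numerically.

The exponent $(n+1)/2$ is proved sharp for deterministic methods and the notion (D). For (C), for (G), and for randomized methods, we have shown only that the optimal power of $\log(1/\delta)$ lies between $(n-6)/16$ and $(n+1)/2$. Its exact value in those cases remains open, as does the correct power of $H$.

\begin{thebibliography}{99}\small
\bibitem{BS} J.~L. Bentley and J.~B. Saxe, \emph{Decomposable searching problems I: Static-to-dynamic transformation}, J. Algorithms, 1 (1980), pp.~301--358.
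\bibitem{BP} J.~M. Borwein and D.~Preiss, \emph{A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions}, Trans. Amer. Math. Soc., 303 (1987), pp.~517--527.
\bibitem{BM} S.~Bubeck and D.~Mikulincer, \emph{How to trap a gradient flow}, arXiv:2001.02968, 2020.
\bibitem{CLL} E.~Cesaroni, G.~Liuzzi, and S.~Lucidi, \emph{Derivative-free bilevel optimization with inexact lower-level solutions}, arXiv:2603.20759, 2026.
\bibitem{Cl} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{DY} Y.~Ding and Y.~Yuan, \emph{Exponential deterministic query complexity of Goldstein stationarity}, arXiv:2609.38082, 2026.
\bibitem{DKRZ} Y.~Diouane, V.~Kungurtsev, F.~Rinaldi, and D.~Zeffiro, \emph{Inexact direct-search methods for bilevel optimization problems}, Comput. Optim. Appl., 88 (2024).
\bibitem{Go} A.~A. Goldstein, \emph{Optimization of Lipschitz continuous functions}, Math. Program., 13 (1977), pp.~14--22.
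\bibitem{HZ} A.~Hollender and M.~Zampetakis, \emph{The computational complexity of finding stationary points in non-convex optimization}, Math. Program., 213 (2025), pp.~281--341.
\bibitem{Ko1} G.~Kornowski, \emph{The complexity of finding stationary points in nonsmooth nonconvex optimization}, arXiv:2609.17780, 2026.
\bibitem{Ko2} G.~Kornowski, \emph{The exponential price of determinism in nonsmooth nonconvex optimization}, arXiv:2609.23837, 2026.
\bibitem{KS1} G.~Kornowski and O.~Shamir, \emph{Oracle complexity in nonsmooth nonconvex optimization}, J. Mach. Learn. Res., 23 (2022).
\bibitem{KS2} G.~Kornowski and O.~Shamir, \emph{On the complexity of finding small subgradients in nonsmooth optimization}, arXiv:2209.10346, 2022.
\bibitem{Na} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math., 60 (1954), pp.~383--396.
\bibitem{OPW} W.~Ou, A.~Paudice, and X.~Wang, \emph{Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization}, arXiv:2612.42959.
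\end{thebibliography}

\end{document}
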